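\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Sph}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\st}{\boldsymbol{\varphi}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{THEOREM}[section]
\newtheorem{remark}[thm]{REMARK}
\newtheorem{lem}[thm]{LEMMA}
\newtheorem{defn}[thm]{DEFINITION}
\newtheorem{prop}[thm]{PROPOSITION}
\numberwithin{equation}{section}


\begin{document}
\title[Controllability of wave maps from two points]{Global controllability of wave maps from a circle to $\Sph^k$, $k\geq 2$, by forces at two non-antipodal points}
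\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Coron, Krieger and Xiang proved that wave maps from $\Sph^1$ to $\Sph^k$, $k\geq 2$, are globally exactly controllable by a force acting on an open set. We consider forces $f(t,x)\,\nu(dx)$, where $\nu$ is any fixed probability measure and $f$ is square integrable. For $k\geq2$ we prove that global exact controllability in the energy space holds, in a time depending on the energy, if and only if $\nu$ is not carried by a pair of antipodal points. In particular, two non-antipodal point forces suffice. This is a nonlinear effect: finitely many point forces never give exact controllability for the target $\Sph^1$, and for such forces the local control cost $r^{1/3}$ that we obtain at distance $r$ from a constant state is sharp.
\end{abstract}
\maketitle

\section{Introduction}
The control theory of wave maps on the circle began with the work of Krieger and Xiang \cite{KX} on states of energy below $2\pi$. Coron, Krieger and Xiang then removed the energy restriction, first for spheres \cite{CKX1} and later, within each homotopy class, for compact targets \cite{CKX2}. In all these works the force acts on an open set, so that the linear wave equation is exactly controllable. Here we ask how small the support of the force can be when the target is a sphere. We find that:
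\begin{itemize}
\item For $\Sph^k$ with $k\geq2$, reflection symmetry is the only obstruction to global exact controllability. Forces at two non-antipodal points are enough.
\item With finitely many point forces, the equation linearized at a constant state is never exactly controllable. The missing directions, infinitely many in number, are produced by the curvature of the target.
\end{itemize}

Let $\Sph^1=\R/2\pi\Z$ and let $\nu$ be a Borel probability measure on $\Sph^1$. We study maps $\phi:[0,T]\times\Sph^1\to\Sph^k\subset\R^{k+1}$ solving
\begin{equation}\label{eq:wm}
\phi_{tt}-\phi_{xx}+\left(|\phi_t|^2-|\phi_x|^2\right)\phi=f^{\phi^\perp}\nu,\qquad f^{\phi^\perp}:=f-(f\cdot\phi)\phi,
\end{equation}
with a control
\[
f\in\U_T:=L^2\big((0,T)\times\Sph^1,\,dt\otimes\nu;\,\R^{k+1}\big).
\]
If $\nu$ is the normalized Lebesgue measure on an open set, this is the system of \cite{KX,CKX1}, up to a constant factor in $f$. If $\nu=\frac12(\delta_{x_1}+\delta_{x_2})$, the control consists of two vector-valued functions of time. The map $\phi$ is then a free wave map away from $x_1$ and $x_2$, and the control prescribes the jumps of $\phi_x$ at these points.

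A \emph{state} is a pair $\st=(\varphi_0,\varphi_1)\in H^1\times L^2(\Sph^1;\R^{k+1})$ with $|\varphi_0|=1$ and $\varphi_0\cdot\varphi_1=0$. The \emph{constant states} are the pairs $(p,0)$, $p\in\Sph^k$. We write $\phi[t]=(\phi,\phi_t)(t,\cdot)$ and
\[
E(\st):=\int_{\Sph^1}\left(|\varphi_0'|^2+|\varphi_1|^2\right)dx,\qquad \mathbf H(M):=\{\st:E(\st)\leq M\}.
\]
Each state and each control determine a unique solution of \eqref{eq:wm}, which is continuous in time with values in $H^1\times L^2$; see Proposition \ref{prop:wp}. The result that we extend is the following.

\begin{prop}[\cite{CKX1}]\label{prop:CKX}
Let $k\geq2$, $M>0$, and let $\omega\subset\Sph^1$ be open and nonempty. There is an effectively computable $T>0$ such that any two states of $\mathbf H(M)$ can be joined in time $T$ by a force in $C([0,T];L^2(\Sph^1))$ supported in $[0,T]\times\omega$.
\end{prop}

Its proof relies on observability from $\omega$ in two places: for the decay of the damped equation, and for the local control near constant states. Observability in the energy space fails when $\omega$ is replaced by a finite set. This failure is familiar in the linear theory of strings and networks; see \cite{DZ,ADJL}, and \cite{AS} for point sources on the line. It leads to three questions.

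\smallskip
{\bf (Q1)} For which measures $\nu$ does Proposition \ref{prop:CKX} remain true? Rough controls are listed among the further directions in \cite{CKX2}.

{\bf (Q2)} What does a small displacement cost when the linearized equation is not exactly controllable?

{\bf (Q3)} Is the answer to (Q1) different for the flat target $\Sph^1$?
\smallskip

The answers involve the numbers $\lambda_n:=\int_{\Sph^1}e^{2\ii nx}\,d\nu(x)$ and the condition
\begin{equation}\label{NA}
\supp\nu\ \text{ is not contained in any set of the form }\{x_0,x_0+\pi\}.\tag{NA}
\end{equation}
Note that \eqref{NA} is equivalent to $|\lambda_1|<1$. Our main theorem answers (Q1).

\begin{thm}[Global exact controllability]\label{thm:global}
Let $k\geq2$.

(i) Assume \eqref{NA}. For every $M>0$ there exist $T,C>0$ such that any state of $\mathbf H(M)$ can be steered to any other state of $\mathbf H(M)$ in time $T$ by a control with $\|f\|_{\U_T}\leq C$. If $\nu$ has a bounded density, one can take $f\in C([0,T];L^2(\Sph^1))$.

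(ii) If $\supp\nu\subset\{x_0,x_0+\pi\}$, every state reachable from a constant state is even with respect to $x_0$. In particular, the system is not controllable, even locally or approximately.
\end{thm}

\begin{remark}
Part (i) applies to two non-antipodal points, with no Diophantine condition on their distance. It also applies to any set of positive Lebesgue measure and to any singular continuous measure. For a compact interval inside $\omega$ it gives back Proposition \ref{prop:CKX}, except that our $T$ comes from a compactness argument and is not effective. We do not study the minimal time, nor targets other than spheres.
\end{remark}

For (Q2) and (Q3) the relevant condition is
\begin{equation}\label{D}
\sup_{n\geq1}|\lambda_n|=1.\tag{D}
\end{equation}
By Dirichlet's simultaneous approximation theorem, \eqref{D} holds whenever $\nu$ has finite support.

\begin{thm}[Sharp local cost]\label{thm:local}
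Let $k\geq2$, $p\in\Sph^k$ and $T_0:=224\pi k$. Distances are measured in $H^1\times L^2$.

(i) Assume \eqref{NA}. There exist $r_0,C>0$, independent of $p$, such that for $0<r\leq r_0$ any two states within distance $r$ of $(p,0)$ can be joined in time $T_0$ by a control with $\|f\|_{\U_{T_0}}\leq Cr^{1/3}$.

(ii) Assume \eqref{D}. For every $T>0$ there exists $c>0$ such that, for every $r\in(0,1]$, some state within distance $r$ of $(p,0)$ cannot be reached from $(p,0)$ in time $T$ by a control with $\|f\|_{\U_T}\leq cr^{1/3}$.
\end{thm}

\begin{thm}[The target $\Sph^1$]\label{thm:circle}
Let $k=1$. If \eqref{D} fails, any two states of the same degree can be joined in time $6\pi$. If \eqref{D} holds, the set of states reachable from a given constant state, in arbitrary time, has empty interior.
\end{thm}

Several of our tools are borrowed. The transport structure of one-dimensional wave maps along null lines goes back to Pohlmeyer \cite{Po} and Gu \cite{Gu}, and the null-coordinate norms are those used in \cite{KX,CKX1}. Recovering missing directions at third order is the power series expansion method of Coron and Cr\'epeau \cite{CC}. Linearizing along a nontrivial loop based at an equilibrium is Coron's return method \cite{Co}; see \cite{Zh} for its use on wave equations with a cubic coupling. The idea of descending from a closed geodesic by a second-order expansion comes from \cite{CKX1}. We add three ingredients. The first is a cubic identity that generates all frequencies at once. The second is a descent through travelling waves, which replaces damping. The third is the fact that controllability to constant states is an open property for weak convergence.

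Section \ref{sec:pre} collects the facts we need on the Cauchy problem. Section \ref{sec:local} proves Theorem \ref{thm:local} (i), and Section \ref{sec:global} proves Theorem \ref{thm:global}. Section \ref{sec:sharp} contains the proofs of Theorem \ref{thm:circle} and Theorem \ref{thm:local} (ii). Well-posedness is proved in Appendix \ref{app}.

\section{Preliminary results}\label{sec:pre}
Functions and measures on $\Sph^1$ are identified with their periodic lifts to $\R$. An unlabelled norm of a function on $\Sph^1$ is its $L^2(dx)$ norm. We put $u=t+x$, $v=t-x$, and denote the null derivatives of a map $\phi$ and of an auxiliary function $w$ by
\[
a=\phi_t+\phi_x,\quad b=\phi_t-\phi_x,\qquad A=w_t+w_x,\quad B=w_t-w_x.
\]
The same letters are used for the corresponding components of a state. Thus $|\phi_t|^2-|\phi_x|^2=a\cdot b$ and $2E=\|a\|^2+\|b\|^2$.

\begin{defn}
Let $X_T$ be the Banach space of those $w\in C([0,T];H^1)\cap C^1([0,T];L^2)$ for which there are $\alpha,\beta\in L^2(\Sph^1)$ with $|A|\leq\alpha(u)$ and $|B|\leq\beta(v)$ almost everywhere. Its norm is $\|w\|_{L^\infty}+\inf(\|\alpha\|+\|\beta\|)$. A solution of \eqref{eq:wm} is an element of $X_T$ that satisfies the equation in the sense of distributions.
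\end{defn}

The space $X_T$ embeds in $C^{0,1/2}([0,T]\times\Sph^1)$. Products of opposite null derivatives are controlled by
\begin{equation}\label{eq:null}
\|\alpha(u)\beta(v)\|_{L^2((0,T)\times\Sph^1)}\leq C_T\|\alpha\|\,\|\beta\|,
\end{equation}
as one sees by integrating first in $t$ with $u$ fixed. Constants $C_T$ are nondecreasing in $T$.

\begin{lem}[The linear equation]\label{lem:lin}
Let $\mu$ be $dx$ or $\nu$, let $m_T$ be the supremum of the $\mu$-masses of intervals of length $T$, and let $G\in L^2(dt\otimes\mu)$. The solution of $w_{tt}-w_{xx}=G\mu$ with data in $H^1\times L^2$ satisfies, for every $t$ and almost every $x$,
\begin{equation}\label{eq:char}
\begin{aligned}
A(t,x)&=A(0,u)+\int_{(x,u)}G(u-y,y)\,d\mu(y),\\
B(t,x)&=B(0,-v)+\int_{(-v,x)}G(v+y,y)\,d\mu(y).
\end{aligned}
\end{equation}
Moreover $\|w\|_{X_T}\leq C_T\big(\|w[0]\|_{H^1\times L^2}+m_T^{1/2}\|G\|_{L^2(dt\otimes\mu)}\big)$. If $w[0]=0$, then for all $\alpha,\beta\in L^2(\Sph^1)$,
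\begin{equation}\label{eq:pair}
\int_{\Sph^1}\big(\alpha(u)\cdot A+\beta(v)\cdot B\big)\big|_{t=T}\,dx=\int_0^T\!\!\int_{\Sph^1}\big(\alpha(u)+\beta(v)\big)\cdot G\,d\mu\,dt.
\end{equation}
\end{lem}
\begin{proof}
Formula \eqref{eq:char} is obtained by integrating $(\partial_t-\partial_x)A=(\partial_t+\partial_x)B=G\mu$ along null lines. By the Cauchy--Schwarz inequality and Fubini's theorem, the function
\[
u\mapsto\int_{(u-T,u)}|G(u-y,y)|\,d\mu(y)
\]
has norm at most $m_T^{1/2}\|G\|_{L^2(dt\otimes\mu)}$. This gives a majorant for $A$, and $B$ is treated in the same way. The same bound on short time intervals gives continuity in $t$. Identity \eqref{eq:pair} follows from \eqref{eq:char} and Fubini's theorem.
\end{proof}

For a curve $c\in H^1(0,T;\Sph^k)$, let $P_c(t)\in SO(k+1)$ be the solution of
\[
P_c'=\Omega_cP_c,\qquad P_c(0)=I,\qquad \Omega_c:=c'c^\top-c\,c'^\top.
\]
It maps $c(0)$ to $c(t)$ and acts on tangent vectors as parallel transport along $c$.

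\begin{lem}\label{lem:transport}
One has $\|P_c-P_{\tilde c}\|_{L^\infty}\leq C\big(1+\|c'\|_{L^1}+\|\tilde c'\|_{L^1}\big)\|c-\tilde c\|_{L^\infty}$.
\end{lem}
\begin{proof}
With $d=c-\tilde c$,
\[
(P_{\tilde c}^{-1}P_c)'=P_{\tilde c}^{-1}\big(d'c^\top-c\,d'^\top+\tilde c'd^\top-d\,\tilde c'^\top\big)P_c.
\]
Integrate, and integrate by parts in the two terms containing $d'$. The derivative then falls on $c$, $P_c$ or $P_{\tilde c}^{-1}$, whose total variations are at most $C(\|c'\|_{L^1}+\|\tilde c'\|_{L^1})$.
\end{proof}

Call a continuous map $\phi:[0,T]\times\Sph^1\to\Sph^k$ \emph{admissible} if its restrictions to null lines are bounded in $H^1(0,T)$. A sphere-valued element of $X_T$ is admissible, with a bound depending only on $T$ and its norm. Indeed, the bound holds on almost every line by the definition of $X_T$, and hence on every line by continuity.

For admissible $\phi$, let $P_\pm(t,x):=P_c(t)$, where $c(s)=\phi(s,x\pm(s-t))$. These matrices are continuous in $(t,x)$ by Lemma \ref{lem:transport}. We define a bounded linear operator $\T_\phi(t):L^2\times L^2\times\U_T\to L^2\times L^2$ by
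\[
\T_\phi(t)(a_0,b_0,f):=
\begin{pmatrix}
P_-(t,x)\Big[a_0(u)+\displaystyle\int_{(x,u)}\big(P_-^{-1}f^{\phi^\perp}\big)(u-y,y)\,d\nu(y)\Big]\\[10pt]
P_+(t,x)\Big[b_0(-v)+\displaystyle\int_{(-v,x)}\big(P_+^{-1}f^{\phi^\perp}\big)(v+y,y)\,d\nu(y)\Big]
\end{pmatrix}.
\]

\begin{prop}[Well-posedness]\label{prop:wp}
Let $k\geq1$ and $T>0$.

(i) A sphere-valued $\phi\in X_T$ solves \eqref{eq:wm} if and only if
\begin{equation}\label{eq:rep}
(a,b)(t)=\T_\phi(t)\big(a(0),b(0),f\big),\qquad 0\leq t\leq T.
\end{equation}
In this case $a$ and $b$ have majorants $\alpha(u)$ and $\beta(v)$ with
\begin{equation}\label{eq:apriori}
\|\alpha\|+\|\beta\|\leq\|a(0)\|+\|b(0)\|+C_T\|f\|_{\U_T}.
\end{equation}

(ii) For every state $\st$ and every $f\in\U_T$ there is a unique solution with $\phi[0]=\st$, and it is sphere-valued. Near each such pair, the map $(\st,f)\mapsto\phi$ extends to a $C^\infty$ map from an open subset of $(H^1\times L^2)\times\U_T$ into $X_T$.
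\end{prop}

The proof is given in Appendix \ref{app}. The next lemma says that weakly convergent sequences obey, up to a strongly small error, the linear transport law of their limit.

\begin{lem}[Weak limits]\label{lem:weak}
Let $\st_n\rightharpoonup\st$ be states converging weakly in $H^1\times L^2$, and let $f_n\rightharpoonup f$ in $\U_T$. Then $\st$ is a state, the corresponding solutions satisfy $\phi_n\to\phi$ uniformly and $\phi_n[T]\rightharpoonup\phi[T]$, and
\begin{equation}\label{eq:defect}
(a_n,b_n)(T)-\T_\phi(T)\big(a_n(0),b_n(0),f_n\big)\longrightarrow0\quad\text{strongly in }L^2\times L^2.
\end{equation}
\end{lem}
\begin{proof}
The first components of $\st_n$ converge uniformly, so $\st$ is a state. By \eqref{eq:apriori}, $(\phi_n)$ is bounded in $X_T$. Every subsequence therefore has a further subsequence that converges uniformly to an admissible map $\tilde\phi$. Along it, Lemma \ref{lem:transport} gives $\T_{\phi_n}(t)\to\T_{\tilde\phi}(t)$ in operator norm, uniformly in $t$.

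Passing to the weak limit in \eqref{eq:rep}, we find that the null derivatives of $\tilde\phi$ are $\T_{\tilde\phi}(t)(a(0),b(0),f)$. This expression is continuous in $t$ with values in $L^2\times L^2$ and has majorants as in Lemma \ref{lem:lin}. Hence $\tilde\phi\in X_T$, and $\tilde\phi=\phi$ by Proposition \ref{prop:wp}. The whole sequence thus converges, and the convergence in operator norm gives the remaining assertions.
\end{proof}

\section{Local controllability around constant states}\label{sec:local}
In this section $k\geq2$ and \eqref{NA} holds. Fix $p\in\Sph^k$, identify $p^\perp$ with $\R^k$, and let $\Pi$ be the orthogonal projection onto it. We use controls $f=g$ with values in $\R^k$. Near $p$ we write $\phi=w+zp$ with $w=\Pi\phi$ and $z=(1-|w|^2)^{1/2}$. Then
\begin{equation}\label{eq:w}
w_{tt}-w_{xx}=-\Big(A\cdot B+\frac{(w\cdot A)(w\cdot B)}{z^2}\Big)w+\big(g-(g\cdot w)w\big)\nu.
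\end{equation}
The projection $\Pi$ is a smooth chart from the states near $(p,0)$ onto a neighbourhood of $0$ in $\E:=H^1\times L^2(\Sph^1;\R^k)$. In this chart, let $\Phi(\xi_0,g)\in\E$ be the state at time $T_0$ that comes from the initial state $\xi_0$ and the control $g$. The map $\Phi$ is smooth near $(0,0)$.

By the \emph{linear response} to $g$ we mean the solution of $w_{tt}-w_{xx}=g\nu$ that vanishes for $t\leq0$. Let $Lg\in\E$ be its state at time $T_0$, and let $S$ be the free linear evolution over $[0,T_0]$. If $w$ is the linear response to $h$, let $\Gamma(h)\in\E$ be the state produced at time $T_0$, from zero data, by the linear equation with source
\begin{equation}\label{eq:cubic}
\mathcal S(h):=-(A\cdot B)w-(h\cdot w)w\,\nu.
\end{equation}
By \eqref{eq:null} and Lemma \ref{lem:lin}, $\Gamma$ is a continuous homogeneous cubic map. Identifying powers of $\varepsilon$ in \eqref{eq:w} gives
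\begin{equation}\label{eq:taylor}
\Phi(\varepsilon^3\xi_0,\varepsilon h+\varepsilon^3g)=\varepsilon Lh+\varepsilon^3\big(S\xi_0+Lg+\Gamma(h)\big)+O(\varepsilon^4).
\end{equation}

\subsection{Directions reached at first order}\label{sec:first}
Fix $\psi\in C_c^\infty(0,4\pi)$ with $\sum_{j\in\Z}\psi(t+2\pi j)=1$, and set
\[
K\alpha(s):=\int_{\Sph^1}\alpha(s+2y)\,d\nu(y),\qquad K^*\beta(s):=\int_{\Sph^1}\beta(s-2y)\,d\nu(y).
\]
These operators preserve the mean, and $K^*K$ multiplies $e^{\ii ns}$ by $|\lambda_n|^2$. By \eqref{eq:char}, the linear response to $g=\psi(t)(\alpha(u)+\beta(v))$ satisfies
\begin{equation}\label{eq:profiles}
A=(\alpha+K^*\beta)(u),\qquad B=(K\alpha+\beta)(v)\qquad\text{for }t\geq4\pi.
\end{equation}
We record two consequences.

\smallskip
{\bf (L1)} The response to $\psi(t)$ has $A=B=1$ for $t\geq4\pi$, so it equals $t-t_0$ there, for some constant $t_0$. Hence the controls $\psi(t)c+\psi(t-2\pi)c'$, with constant $c$ and $c'$, reach every state independent of $x$ at any prescribed time $T\geq6\pi$.

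{\bf (L2)} Let $\chi\in\{\cos,\sin\}$. Take $\alpha=2\chi'/(1-|\lambda_1|^2)$ and $\beta=-K\alpha$, so that $A=2\chi'(u)$ and $B=0$. After removing an additive constant by (L1), we obtain a scalar linear response $w^\chi$ with
\[
w^\chi(t,x)=\chi(t+x)\qquad\text{for }t\geq6\pi.
\]
This is where \eqref{NA} enters the proof.

\subsection{Directions reached at third order}
\begin{lem}\label{lem:cubic}
There are continuous polynomial maps $h,g:\E\to\U_{T_0}$, whose values are $\R^k$-valued controls, such that
\[
Lh(\xi)=0,\qquad Lg(\xi)+\Gamma(h(\xi))=\xi\qquad\text{for all }\xi\in\E.
\]
\end{lem}
\begin{proof}
\noindent{\bf Step 1. Three scalar trajectories.}
Let $\alpha\in L^2(\Sph^1;\R)$ and $\chi\in\{\cos,\sin\}$. Let $\theta_\alpha$ be the linear response to $\psi(t)\alpha(u)$, and let $\theta_1$ be the linear response to $\psi(t)$. By \eqref{eq:profiles}, $\theta_\alpha(t+2\pi,x)-\theta_\alpha(t,x)$ is constant for $t\geq4\pi$. Define
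\begin{align*}
w_1(t)&=\theta_1(t)-2\theta_1(t-12\pi)+\theta_1(t-24\pi),\\
w_2(t)&=\theta_\alpha(t)-2\theta_\alpha(t-12\pi)+\theta_\alpha(t-24\pi),\\
w_3(t)&=w^\chi(t-4\pi)-w^\chi(t-6\pi).
\end{align*}
These are the linear responses to scalar controls $g_1,g_2,g_3$. The controls and the responses all vanish for $t\notin[0,28\pi]$. On the time interval $[4\pi,12\pi]$,
\begin{equation}\label{eq:window}
g_1=g_2=0,\qquad A_1=B_1=1,\qquad A_2=\alpha(u),\quad B_2=K\alpha(v).
\end{equation}
The function $w_3$ vanishes outside this interval, and by telescoping
\begin{equation}\label{eq:periodize}
\sum_{j\in\Z}w_3(t+2\pi j,x)=\chi(t+x).
\end{equation}

\noindent{\bf Step 2. Polarization.}
Let $e_1,\dots,e_k$ be an orthonormal basis of $\R^k$. Given $l$, choose $m\neq l$, which is possible because $k\geq2$. For $\sigma=(\sigma_2,\sigma_3)\in\{\pm1\}^2$ put
\[
h^\sigma=\sigma_2\sigma_3\big((g_1+\sigma_2g_2)e_m+\sigma_3g_3e_l\big).
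\]
Since $\mathcal S$ is cubic, only the terms that are linear in each of $g_1,g_2,g_3$ survive in the sum over $\sigma$. Using \eqref{eq:window}, we get
\begin{align*}
\sum_\sigma\mathcal S(h^\sigma)&=-4(A_1B_2+A_2B_1)w_3\,e_l-4(g_1w_2+g_2w_1)w_3\,e_l\,\nu\\
&=-4\big(\alpha(u)+K\alpha(v)\big)w_3\,e_l.
\end{align*}
Let $\bar\alpha$ be the mean of $\alpha$. Since $T_0\in2\pi\Z$, \eqref{eq:char} and \eqref{eq:periodize} show that the null components of $\sum_\sigma\Gamma(h^\sigma)$ are
\begin{align*}
A(x)&=-4\int_0^{2\pi}\big(\alpha(x)+K\alpha(2s-x)\big)\chi(x)\,ds\;e_l=-8\pi\big(\alpha(x)+\bar\alpha\big)\chi(x)\,e_l,\\
B(x)&=-4\int_0^{2\pi}\big(\alpha(x+2s)+K\alpha(-x)\big)\chi(x+2s)\,ds\;e_l.
\end{align*}
The second expression does not depend on $x$, because $\chi$ has mean zero.

\smallskip
\noindent{\bf Step 3. Concatenation.}
Let $F\in L^2(\Sph^1;\R^k)$. The map $\alpha\mapsto\alpha+\bar\alpha$ is an isomorphism of $L^2$. So for each of the $2k$ pairs $(l,\chi)$ we may choose $\alpha$ with $-8\pi(\alpha+\bar\alpha)=F_l\chi$. Place the resulting $8k$ controls $h^\sigma$ in consecutive time intervals of length $28\pi$. This defines a control $h_F$ on $(0,T_0)$, which is affine and continuous in $F$ and satisfies $Lh_F=0$.

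The linear responses to the blocks have disjoint time supports, so their sources \eqref{eq:cubic} add up. By \eqref{eq:char}, translating a source within $[0,T_0]$ by a multiple of $2\pi$ does not change the null components at time $T_0$. Since $\cos^2+\sin^2=1$, the state $\Gamma(h_F)$ has $A=F$ and $B$ constant.

Now let $\xi\in\E$ have null components $A_\xi,B_\xi$. Put
\[
\beta(s)=B_\xi(-s),\qquad \tilde g=\psi(t)\beta(v),\qquad F=A_\xi-K^*\beta,\qquad h(\xi)=h_F.
\]
By \eqref{eq:profiles}, the state $\xi-L\tilde g-\Gamma(h(\xi))$ has constant null components. It is therefore independent of $x$, and it depends polynomially on $\xi$. We obtain $g(\xi)$ by adding to $\tilde g$ the control from (L1) that reaches this state.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local} (i)}
By \eqref{eq:taylor} and Lemma \ref{lem:cubic},
\begin{equation}\label{eq:rescaled}
\varepsilon^{-3}\Phi\big(\varepsilon^3\xi_0,\varepsilon h(\xi)+\varepsilon^3g(\xi)\big)=S\xi_0+\xi+\varepsilon\mathcal R(\varepsilon,\xi_0,\xi).
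\end{equation}
The derivatives of $\Phi$ up to order five are bounded near the origin. By Taylor's formula in $\varepsilon$, the maps $\mathcal R$ and $D_\xi\mathcal R$ are thus bounded for small $\varepsilon$ on the set $\|\xi_0\|_\E\leq1$, $\|\xi\|_\E\leq\|S\|+2$. Hence there is $\varepsilon_0>0$ such that, for $0<\varepsilon\leq\varepsilon_0$ and $\|\xi_0\|_\E,\|\xi_1\|_\E\leq1$, the map
\[
\xi\mapsto\xi_1-S\xi_0-\varepsilon\mathcal R(\varepsilon,\xi_0,\xi)
\]
is a contraction of the ball of radius $\|S\|+2$. Its fixed point gives a control of norm $O(\varepsilon)$ that steers $\varepsilon^3\xi_0$ to $\varepsilon^3\xi_1$. It remains to take $\varepsilon=r^{1/3}$. The constants do not depend on $p$, by rotation invariance. \qed

\smallskip
The construction gives two more facts, which are used in the next section.

\begin{lem}\label{lem:return}
(i) There is a control $f^*$ that steers $(p,0)$ to itself in time $T_0$ and for which $D_g\Phi(0,f^*)$ maps onto $\E$.

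(ii) If $\nu$ has a bounded density, the controls of Theorem \ref{thm:local} (i) belong to $C([0,T_0];L^2(\Sph^1))$ and vanish near $t=0$ and $t=T_0$.
\end{lem}
\begin{proof}
For (i), take $\xi_0=\xi_1=0$ and a small $\varepsilon>0$ above. The $\xi$-derivative of \eqref{eq:rescaled} is the invertible operator $I+\varepsilon D_\xi\mathcal R$, and the chain rule gives the claim. For (ii), the controls are finite sums of terms $\psi(t-2\pi j)\alpha(t\pm x)$ with $\alpha\in L^2$.
\end{proof}

\section{Global controllability for the target $\Sph^k$, $k\geq2$}\label{sec:global}

\subsection{The strategy for reaching constant states}
For $\tau>0$, let $\N(\tau)$ be the set of states that can be steered to some constant state in time $\tau$ by a control of norm at most $\tau$. Constant states are equilibria, so these sets increase with $\tau$. Let $\N$ be their union. Instead of the energy we use the functional
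\[
W(\st):=2\|a\|+\|b\|.
\]
The unequal weights make it profitable to absorb the left-moving part $a$, even at the expense of $b$. This will reduce the problem to travelling waves, around which the linearized equation is explicit. Theorem \ref{thm:global} follows from two propositions.

\begin{prop}\label{prop:open}
Let $k\geq2$ and assume \eqref{NA}. If states $\st_n$ converge weakly to $\st\in\N$, there is $\tau$ such that $\st_n\in\N(\tau)$ for all large $n$.
\end{prop}

\begin{prop}\label{prop:descent}
Let $k\geq2$ and let $\nu$ be any probability measure. Every non-constant state can be steered to a state at which $W$ is strictly smaller.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:global}]
(i) Suppose that some state lies outside $\N$, and take a minimizing sequence for $W$ on the complement of $\N$. It is bounded in $H^1\times L^2$, so a subsequence converges weakly to a state $\st$. By Proposition \ref{prop:open}, $\st\notin\N$. By weak lower semicontinuity, $\st$ minimizes $W$ on the complement of $\N$. This state is not constant, and every state reachable from it also lies outside $\N$. This contradicts Proposition \ref{prop:descent}. Hence $\N$ contains all states.

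Next, $\mathbf H(M)\subset\N(\tau)$ for some $\tau$. Otherwise there would be states $\st_n\in\mathbf H(M)\setminus\N(n)$, and a weakly convergent subsequence would contradict Proposition \ref{prop:open}.

Equation \eqref{eq:wm} is invariant under time reversal. So every state of $\mathbf H(M)$ can also be reached from some constant state, in time $\tau$ and with cost at most $\tau$. Any two constant states are joined by a fixed number of applications of Theorem \ref{thm:local} (i). Concatenating these three stages proves controllability with uniform time and cost.

Suppose that $\nu$ has a bounded density. Approximate the control of the first stage in $\U_\tau$ by an element of $C_c^\infty((0,\tau)\times\Sph^1)$. By Proposition \ref{prop:wp}, the new final state is within distance $r_0$ of a constant state, and we complete the stage with Theorem \ref{thm:local} (i). Treat the last stage in the same way. By Lemma \ref{lem:return} (ii), the whole control is then continuous in time with values in $L^2(\Sph^1)$.

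(ii) The reflection $x\mapsto2x_0-x$ fixes every point of $\supp\nu$. If $\phi$ is a solution with a constant initial state, then $\phi(t,2x_0-x)$ is a solution with the same initial state and the same control. The two coincide by uniqueness.
\end{proof}

\subsection{Proof of Proposition \ref{prop:open}: removing weakly small oscillations}
First apply to every $\st_n$ a control that steers $\st$ to a constant state. By Lemma \ref{lem:weak}, this reduces the proof to the case $\st=(p,0)$. The energy of $\st_n$ need not be small.

Let $f^*$ be given by Lemma \ref{lem:return}, let $\phi^*$ be its trajectory from $(p,0)$, and put $\T:=\Pi\,\T_{\phi^*}(T_0)$. By \eqref{eq:rep}, $\T(0,0,f^*)=0$. Let $\Lambda g$ be the pair of null components of $D_g\Phi(0,f^*)g$. The range of $\Lambda$ is the closed subspace
\[
Y=\Big\{(A,B)\in L^2(\Sph^1;\R^k)^2:\int_{\Sph^1}(A-B)\,dx=0\Big\},
\]
so $\Lambda$ has a bounded linear right inverse on $Y$.

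The sequence $r_n:=\T(a_n(0),b_n(0),0)$ tends weakly to zero. Since $Y$ has finite codimension, $r_n$ differs from its orthogonal projection on $Y$ by a sequence that tends strongly to zero. Applying the right inverse, we obtain controls $g_n$ such that
\begin{equation}\label{eq:gn}
g_n\rightharpoonup0,\qquad r_n+\Lambda g_n\to0\ \text{ strongly}.
\end{equation}

We claim that
\begin{equation}\label{eq:frozen}
\T(0,0,g_n)-\Lambda g_n\to0\ \text{ strongly}.
\end{equation}
Fix a small $\delta>0$ and consider the solution with initial state $(p,0)$ and control $f^*+\delta g_n$. By \eqref{eq:defect}, its value of $\Pi(a,b)(T_0)$ is $\delta\,\T(0,0,g_n)+o(1)$ as $n\to\infty$. By Taylor's formula, the same quantity is $\delta\Lambda g_n+O(\delta^2)$, uniformly in $n$. The upper limit of the norms in \eqref{eq:frozen} is therefore $O(\delta)$. Letting $\delta\to0$ proves the claim.

Now let $\phi_n$ be the solution with initial state $\st_n$ and control $f^*+g_n$. By \eqref{eq:defect}, \eqref{eq:gn} and \eqref{eq:frozen},
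\[
\Pi(a_n,b_n)(T_0)=r_n+\T(0,0,g_n)+o(1)\to0\ \text{ strongly}.
\]
Moreover $\phi_n(T_0)\to p$ uniformly. Since $a_n\cdot\phi_n=0$, we have $|p\cdot a_n|\leq|p-\phi_n|\,|a_n|$, and likewise for $b_n$. Hence $\phi_n[T_0]\to(p,0)$ strongly. For large $n$, Theorem \ref{thm:local} (i) steers $\phi_n[T_0]$ to $(p,0)$. The total time and cost are bounded independently of $n$. \qed

\subsection{Proof of Proposition \ref{prop:descent}: descent through travelling waves}
Suppose that $\st$ is not constant and that no control decreases $W$. After a translation in $x$ we may assume that $0\in\supp\nu$.

\smallskip
\noindent{\bf Step 1. The state is a travelling wave.}
Let $a_0,b_0$ be the null components of $\st$, and let $P_-$ be associated with the free solution. On $(0,2\pi)$ use the control
\[
f(t,x)=-\varepsilon P_-(t,x)\,a_0(t+x),\qquad\varepsilon>0,
\]
which is tangent to the free solution. As $\varepsilon\to0$, the controlled solution and its transport matrices converge uniformly to the free ones. Almost every interval of length $2\pi$ has $\nu$-mass one. So \eqref{eq:rep} gives, with $o(\varepsilon)$ uniform in $x$,
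\begin{align*}
|a(2\pi,x)|&\leq\big(1-\varepsilon+o(\varepsilon)\big)|a_0(x)|,\\
|b(2\pi,x)|&\leq|b_0(x)|+\varepsilon\int_{\Sph^1}|a_0(2y-x)|\,d\nu(y).
\end{align*}
By Minkowski's inequality, $W(\phi[2\pi])\leq W(\st)-(\varepsilon-o(\varepsilon))\|a_0\|$. Hence $a_0=0$, and the free solution is $\gamma(t-x)$ for a non-constant loop $\gamma\in H^1(\Sph^1;\Sph^k)$.

\smallskip
\noindent{\bf Step 2. The equation in a parallel frame.}
Put $p=\gamma(0)$, $R=P_\gamma$ on $\R$, and $Q=R(2\pi)$. The holonomy $Q$ fixes $p$, and we regard it as an element of $SO(k)$ acting on $p^\perp=\R^k$. The function $q:=2R^{-1}\gamma'$ takes values in $\R^k$, and
\[
R(s+2\pi)=R(s)Q,\qquad q(s+2\pi)=Q^{-1}q(s),\qquad 2R'=R\,(qp^\top-pq^\top).
\]
We have $W(\st)=\|q\|>0$, the norm being taken over a period of $|q|$.

Call an $\R^k$-valued function \emph{twisted} if translating its space variable by $2\pi$ multiplies it by $Q$. Scalar products of twisted functions are periodic, and Lemma \ref{lem:lin} holds for twisted functions with the same proof. In \eqref{eq:pair} one then requires $\alpha(t+x)$ and $\beta(t-x)$ to be twisted in $x$. This is the case for $\beta=q$.

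For a small twisted $g$, use the periodic control $f=R(v)g$. Write the solution as $\phi=R(v)(w+zp)$, with $w$ twisted and $z=(1-|w|^2)^{1/2}$. Then $w[0]=0$ and
\[
\Pi R(v)^{-1}a=A,\qquad \Pi R(v)^{-1}b=\tilde B:=B+zq(v).
\]
Since $a$ and $b$ are orthogonal to $\phi$,
\begin{equation}\label{eq:moduli}
|a|^2=|A|^2+\frac{(w\cdot A)^2}{z^2},\qquad |b|^2=|\tilde B|^2+\frac{(w\cdot\tilde B)^2}{z^2}.
\end{equation}
Apply $\Pi R(v)^{-1}$ to the equation $(\partial_t+\partial_x)b=-(a\cdot b)\phi+f^{\phi^\perp}\nu$. Functions of $v$ are annihilated by $\partial_t+\partial_x$, and $(\partial_t+\partial_x)z=-w\cdot A/z$. We obtain
\begin{equation}\label{eq:frame}
w_{tt}-w_{xx}=\frac{w\cdot A}{z}\,q(v)-\Big(A\cdot\tilde B+\frac{(w\cdot A)(w\cdot\tilde B)}{z^2}\Big)w+\big(g-(g\cdot w)w\big)\nu.
\end{equation}

Take $g=\varepsilon g_1+\varepsilon^2g_2$ on a fixed interval $(0,T)$. By Proposition \ref{prop:wp}, $w=\varepsilon w_1+\varepsilon^2w_2+O(\varepsilon^3)$ in the twisted version of $X_T$. By \eqref{eq:null} we may identify powers of $\varepsilon$ in \eqref{eq:frame}. Thus $w_1$ is the linear response to $g_1$, and
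\begin{equation}\label{eq:second}
(\partial_t^2-\partial_x^2)w_2=G+g_2\nu,\qquad G:=(w_1\cdot A_1)\,q(v)-(q(v)\cdot A_1)\,w_1.
\end{equation}
Finally, by \eqref{eq:char}, for every twisted $\alpha\in L^2_{\rm loc}$,
\begin{equation}\label{eq:onto}
\text{the linear response to }\mathbf 1_{(0,2\pi)}(t)\,\alpha(u)\text{ has }A=\alpha(u)\text{ for }t\geq2\pi.
\end{equation}

\noindent{\bf Step 3. The first variation.}
Take $T=4\pi$, $g_2=0$, and any $g_1$ for which $A_1(T)=0$. By \eqref{eq:moduli} and \eqref{eq:pair}, $\|a(T)\|=O(\varepsilon^2)$ and
\[
\|b(T)\|^2=\|q\|^2+2\varepsilon\int_0^T\!\!\int_{\Sph^1}q(v)\cdot g_1\,d\nu\,dt+O(\varepsilon^2).
\]
Since $\varepsilon$ may have either sign, the integral vanishes. By \eqref{eq:onto}, the map $g_1\mapsto A_1(T)$ is onto the twisted $L^2$ space. So, for arbitrary $g_1$, this integral is a bounded linear functional of $A_1(T)$. By the Riesz theorem and \eqref{eq:pair}, there is a twisted $\tilde q$ such that
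\[
\tilde q(t+x)=q(t-x)\qquad dt\otimes\nu\text{-almost everywhere on }(0,4\pi)\times\R.
\]
Translations are continuous in $L^2$. The identity therefore holds for every $x\in\supp\nu$ and almost every $t\in(0,4\pi)$.

Taking $x=0$ gives $\tilde q=q$ on $(0,4\pi)$. For almost every $s\in(0,2\pi)$ it follows that
\[
Qq(s)=\tilde q(s+2\pi)=q(s+2\pi)=Q^{-1}q(s).
\]
Hence $Q^2q=q$ on $\R$, the function $q$ is twisted and $4\pi$-periodic, and $\tilde q=q$ on $\R$. Consequently
\begin{equation}\label{eq:resonant}
q(t+x)=q(t-x)\qquad\text{for every }x\in\supp\nu\text{ and almost every }t\in\R.
\end{equation}

\noindent{\bf Step 4. The second variation.}
Let $g_1$ be a control for which $g_1$, $A_1$ and $B_1$ all vanish for $t\geq T_1$. Then $G=0$ for $t\geq T_1$. Put $T=T_1+2\pi$. By \eqref{eq:onto} we can choose $g_2$, supported in $(T_1,T)$, so that $A_2(T)=0$. From \eqref{eq:moduli} we get $\|a(T)\|=O(\varepsilon^3)$ and
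\[
\|b(T)\|^2=\|q\|^2+\varepsilon^2\int_{\Sph^1}\big(2q(v)\cdot B_2-D\big)\big|_{t=T}\,dx+O(\varepsilon^3),
\]
where $D:=|w_1|^2|q(v)|^2-(w_1\cdot q(v))^2$.

Apply \eqref{eq:pair} to \eqref{eq:second} with $\alpha=-q$ and $\beta=q$. The contribution of $g_2$ vanishes by \eqref{eq:resonant}, so
\[
\int_{\Sph^1}q(v)\cdot B_2\big|_{t=T}\,dx=\int_0^T\!\!\int_{\Sph^1}\big(q(v)-q(u)\big)\cdot G\,dx\,dt.
\]
Moreover $2q(v)\cdot G=(\partial_t+\partial_x)D$, and $D=0$ at $t=0$. The term $D$ therefore cancels, and
\[
\|b(T)\|^2=\|q\|^2-2\varepsilon^2J+O(\varepsilon^3),
\]
where
\begin{equation}\label{eq:J}
J:=\int_0^{T_1}\!\!\int_{\Sph^1}\Big[(w_1\cdot A_1)\big(q(u)\cdot q(v)\big)-\big(q(v)\cdot A_1\big)\big(q(u)\cdot w_1\big)\Big]dx\,dt.
\end{equation}
If $J>0$, then $W(\phi[T])<W(\st)$ for small $\varepsilon$. It remains to find such a $g_1$.

\smallskip
\noindent{\bf Step 5. A control with $J>0$.}
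Let $V_\pm=\ker(Q\mp I)\subset\R^k$. These spaces are orthogonal, and $q$ takes values in $V_+\oplus V_-$. For $\kappa\in\frac12\Z$ put
\[
q_\kappa=\frac1{4\pi}\int_0^{4\pi}q(s)e^{\ii\kappa s}\,ds.
\]
Then $q_\kappa\in V_+\otimes\C$ if $\kappa\in\Z$, and $q_\kappa\in V_-\otimes\C$ otherwise. By \eqref{eq:resonant},
\begin{equation}\label{eq:kappa}
q_\kappa\neq0\quad\Longrightarrow\quad e^{2\ii\kappa x}=1\ \text{ on }\supp\nu.
\end{equation}

We need two facts on dimensions. First, $\dim V_-$ is even, because $\det Q=1$. Second, if $q$ takes values in $V_+$, then $\dim V_+\geq2$. Indeed, otherwise $q$ takes values in a line, and each $R(s)$ is a rotation of the plane spanned by this line and $p$. Since $Q$ fixes $p$, we get $Q=I$ and $\dim V_+=k\geq2$, a contradiction.

In both of the following cases we use, for a large integer $n$,
\[
g_1=\big(\mathbf 1_{(0,2\pi)}(t)-\mathbf 1_{(4\pi n,\,4\pi n+2\pi)}(t)\big)\,\alpha(u),
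\]
with $\alpha$ bounded, twisted and $4\pi$-periodic. Then $w_1(t)=\theta(t)-\theta(t-4\pi n)$, where $\theta$ is the linear response to the first pulse. By \eqref{eq:char} and \eqref{eq:kappa}, the null derivatives of $\theta$ will be $\alpha(u)$ and $\alpha(v)$ for $t\geq2\pi$. So Step 4 applies with $T_1=4\pi n+2\pi$. The function $A_1$ is bounded uniformly in $n$.

\smallskip
\noindent$\bullet$ {\bf Case 1: $q$ takes values in $V_+$ and $q_0\neq0$.}
Choose a unit vector $\eta\in V_+$ orthogonal to $q_0$, and take $\alpha=\eta$. For $2\pi\leq t\leq4\pi n$ we have $A_1=\eta$ and $w_1=(t-t_1)\eta$, with $t_1$ independent of $n$. There the integrand of \eqref{eq:J} equals
\[
(t-t_1)\,q^\perp(u)\cdot q^\perp(v),\qquad q^\perp:=q-(q\cdot\eta)\eta.
\]
The function $t\mapsto\int_{\Sph^1}q^\perp(u)\cdot q^\perp(v)\,dx$ is bounded and periodic, with mean $2\pi|q_0|^2$. The two intervals on which the control acts contribute $O(n)$. Hence
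\[
J=16\pi^3|q_0|^2n^2+O(n),
\]
which is positive for large $n$.

\smallskip
\noindent$\bullet$ {\bf Case 2: all other $q$.}
If $q$ does not take values in $V_+$, let $V=V_-$. Otherwise $q_0=0$, and we let $V=V_+$. In either situation $\dim V\geq2$, and there is $\kappa>0$ with $0\neq q_\kappa\in V\otimes\C$.

Extend the scalar product bilinearly to $\C^k$. Since $\dim V\geq2$, the vectors $\zeta\in V\otimes\C$ with $\zeta\cdot\zeta=0$ span $V\otimes\C$. Choose one with $\zeta\cdot q_\kappa\neq0$, and multiply it by a phase so that $\im\big((\zeta\cdot q_\kappa)^2\big)>0$. Put
\[
\rho(s)=\re(\zeta e^{\ii\kappa s}),\qquad\alpha=\rho'.
\]
The modulus of $\rho$ is constant, so $\rho\cdot\rho'=0$. For $2\pi\leq t\leq4\pi n$,
\[
A_1=\rho'(u),\qquad w_1=\tfrac12\rho(u)+c+\tfrac12\rho(v),
\]
where $c\in V$ does not depend on $n$. Since $w_1$ is twisted, $Qc=c$. Thus $c=0$ if $V=V_-$.

The function $w_1$ is bounded uniformly in $n$, so $J=8\pi^2n\,\bar J+O(1)$, where $\bar J$ is the mean of the integrand over $(t,x)\in(\R/4\pi\Z)^2$. This is also its mean over $(u,v)\in(\R/4\pi\Z)^2$. After averaging in $v$, the part $\frac12\rho(u)+c$ of $w_1$ contributes the following function of $u$:
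\[
\big((\tfrac12\rho+c)\cdot\rho'\big)(q\cdot q_0)-(q_0\cdot\rho')\big(q\cdot(\tfrac12\rho+c)\big).
\]
It vanishes if $q_0=0$. It also vanishes if $V=V_-$, since then $c=0$, $\rho\cdot\rho'=0$ and $q_0\cdot\rho'=0$.

For the part $\frac12\rho(v)$, let $Z=\zeta q_\kappa^\top$. The means of the matrices $\rho q^\top$ and $\rho'q^\top$ are $Z_1=\re Z$ and $Z_2=-\kappa\im Z$. Therefore
\begin{align*}
\bar J&=\tfrac12\big(\tr(Z_1^\top Z_2)-\tr(Z_1Z_2)\big)=-\tfrac\kappa4\im\big(\tr(Z^\top Z)-\tr(Z^2)\big)\\
&=-\tfrac\kappa4\im\big((\zeta\cdot\zeta)(q_\kappa\cdot q_\kappa)-(\zeta\cdot q_\kappa)^2\big)=\tfrac\kappa4\im\big((\zeta\cdot q_\kappa)^2\big)>0.
\end{align*}
So $J>0$ for large $n$ in this case too.

Fixing such an $n$ and then taking $\varepsilon$ small in Step 4 decreases $W$. This contradiction proves Proposition \ref{prop:descent}. \qed

\section{The role of curvature: the target $\Sph^1$ and the sharp cost}\label{sec:sharp}
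The negative statements rest on the usual linear obstruction: standing waves that almost vanish where the control acts. Fix $T>0$ and $n\geq1$, and write $\lambda_n=|\lambda_n|e^{2\ii nx_n}$. Put $\alpha_n(s)=\cos n(s-x_n)$ and $\beta_n(s)=-\cos n(s+x_n)$. Then
\[
\alpha_n(u)+\beta_n(v)=-2\sin nt\,\sin n(x-x_n),\qquad \int_{\Sph^1}\sin^2n(x-x_n)\,d\nu=\frac{1-|\lambda_n|}2.
\]
For a scalar $\xi\in H^1\times L^2$ with null components $A,B$, define
\[
\ell_n(\xi)=\int_{\Sph^1}\big(\alpha_n(T+x)A(x)+\beta_n(T-x)B(x)\big)dx.
\]
Let $\xi_n$ be the element of mean zero with $A=\alpha_n(T+\cdot)$ and $B=\beta_n(T-\cdot)$. Then $\ell_n(\xi_n)=2\pi$ and $\|\xi_n\|_{H^1\times L^2}^2\leq2\pi$. By \eqref{eq:pair}, if $w_{tt}-w_{xx}=g\nu+G$ and $w[0]=0$, then
\begin{equation}\label{eq:obstruction}
|\ell_n(w[T])|\leq C_T\Big((1-|\lambda_n|)^{1/2}\|g\|_{L^2(dt\otimes\nu)}+\|G\|_{L^2(dt\otimes dx)}\Big).
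\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:circle}]
As in \cite{CKX1}, we use the polar angle. Write a map of degree $N$ as $\phi=e^{\ii(Nx+w)}$, with $w$ real and periodic. The unit tangent field $\ii\phi$ is parallel, so \eqref{eq:rep} becomes \eqref{eq:char} for the equation $w_{tt}-w_{xx}=g\nu$, where $g=f\cdot\ii\phi$. Conversely, every solution of this linear equation gives a solution of \eqref{eq:wm} with $f=g\,\ii\phi$.

Suppose that \eqref{D} fails. By \eqref{eq:profiles}, the $n$-th Fourier coefficients of the two final profiles are obtained from those of $(\alpha,\beta)$ by a matrix with bounded entries and determinant $1-|\lambda_n|^2$. These matrices have uniformly bounded inverses for $n\neq0$. Together with (L1), this shows that every element of $H^1\times L^2$ is reached from $0$ in time $6\pi$. By linearity, any two elements can be joined in that time.

Suppose that \eqref{D} holds. By \eqref{eq:obstruction} with $G=0$, the bounded family $(\xi_n)$ cannot be reached in time $T$ by a bounded family of controls. By the open mapping theorem, the range of $g\mapsto w[T]$ is meagre. These ranges increase with $T$, so their union is meagre as well, and it has empty interior.
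\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local} (ii)]
By \eqref{D}, choose $n$ with $(1-|\lambda_n|)^{1/2}\leq r^{2/3}$. In the chart of Section \ref{sec:local}, take the target $\delta r\,\xi_ne_1$. If $\delta>0$ is a small enough absolute constant, this state is within distance $r$ of $(p,0)$.

Suppose that a control $f$ of norm $\eta$ reaches it from $(p,0)$ in time $T$. The function $w=\phi\cdot e_1$ has zero data and solves $w_{tt}-w_{xx}=g\nu+G$, with $g=f^{\phi^\perp}\cdot e_1$ and $G=-(a\cdot b)w$. By \eqref{eq:apriori}, $a$ and $b$ have majorants of norm at most $C_T\eta$, and hence $|w|\leq C_T\eta$. By \eqref{eq:null}, $\|G\|_{L^2}\leq C_T\eta^3$. Now \eqref{eq:obstruction} gives
\[
2\pi\delta r\leq C_T\big(r^{2/3}\eta+\eta^3\big).
\]
This forces $\eta>cr^{1/3}$ for some $c>0$ independent of $r$.
\end{proof}

\appendix
\section{Proof of Proposition \ref{prop:wp}}\label{app}

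(i) By Lemma \ref{lem:lin}, $\phi\in X_T$ solves \eqref{eq:wm} exactly when $a$ and $b$ satisfy \eqref{eq:char} with the source $-(a\cdot b)\phi\,dx+f^{\phi^\perp}\nu$. Fix $u$ outside a null set, and put $c(t)=\phi(t,u-t)$ and $\hat a(t)=a(t,u-t)$. Then $c'=b(t,u-t)$ and $\hat a\cdot c=0$ almost everywhere. So $-(a\cdot b)\phi=\Omega_c\hat a$ on this line, and the first formula of \eqref{eq:char} reads
\[
\hat a(t)=\hat a(0)+\int_0^t\Omega_c\hat a\,ds+\int_{(u-t,u)}f^{\phi^\perp}(u-y,y)\,d\nu(y).
\]
The last term has bounded variation in $t$, and $P_c$ is absolutely continuous. By variation of constants, this equation is equivalent to the first line of \eqref{eq:rep}. The argument for $b$ is the same. Since $P_\pm$ are orthogonal and $|f^{\phi^\perp}|\leq|f|$, estimate \eqref{eq:apriori} follows as in Lemma \ref{lem:lin}.

(ii) Consider \eqref{eq:wm} for $\R^{k+1}$-valued data, without the constraint. For $\phi\in X_\tau$ with $\tau\leq1$, let $\mathcal F(\phi)$ be the solution of the linear equation with the given data and the source $-(a\cdot b)\phi+(f-(f\cdot\phi)\phi)\nu$. On the ball of radius $\varrho\geq1$, \eqref{eq:null} and Lemma \ref{lem:lin} give
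\begin{align*}
\|\mathcal F(\phi)\|_{X_\tau}&\leq C\big(\|\st\|_{H^1\times L^2}+\tau^{1/2}\varrho^3+\|f\|_{\U_\tau}\varrho^2\big),\\
\|\mathcal F(\phi)-\mathcal F(\tilde\phi)\|_{X_\tau}&\leq C\big(\tau^{1/2}\varrho^2+\|f\|_{\U_\tau}\varrho\big)\|\phi-\tilde\phi\|_{X_\tau}.
\end{align*}
Take $\varrho=1+2C\|\st\|_{H^1\times L^2}$. Then $\mathcal F$ is a contraction as soon as $\tau^{1/2}+\|f\|_{\U_\tau}$ is small in terms of $\varrho$. This gives local existence, and the second estimate gives uniqueness. Since $\mathcal F$ is a continuous polynomial in $(\phi,\st,f)$, the fixed point depends smoothly on $(\st,f)$.

Suppose now that $\st$ is a state. By mollification, the equation may be tested against any compactly supported continuous $H^1$ function, and in particular against a test function times $\phi$. This shows that $y=|\phi|^2-1\in X_\tau$ satisfies
\[
y_{tt}-y_{xx}=-2(a\cdot b)\,y-2(f\cdot\phi)\,y\,\nu,\qquad y[0]=0.
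\]
The same estimates give $y=0$, under the same type of smallness condition. So $\phi$ is sphere-valued, and \eqref{eq:apriori} bounds $\|\phi[t]\|_{H^1\times L^2}$ uniformly as long as the solution exists in $[0,T]$.

The norm of $f$ on time intervals of length $\tau$ tends to zero with $\tau$, uniformly in the position of the interval. Hence finitely many steps cover $[0,T]$. Composing the smooth local solution maps gives the smooth extension. \qed

\end{document}
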